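\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\Large The best precision attainable by designs for logistic models\\ with strong random block effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Designs for binary responses with random block effects are usually found numerically from approximations to the information matrix, and it has not been known what the best design can achieve when dependence within blocks is strong. We answer this question for the first-order logistic random intercept model. With $n$ blocks of size $m$, at most $b$ of them distinct, and random effect standard deviation $\sigma$, the smallest Bayes risk for the direction of the coefficient vector, over all designs and estimators, has order $1/[nm^2\log\{1+\min(\sigma/m,\,bm,\,n^{1/2})\}]$, uniformly in all four quantities. For fixed $m$ we obtain the exact constant as the value of a new convex design problem, and solve that problem for pairs in a ball. It follows that, as dependence grows, every design with a bounded number of support blocks has efficiency tending to zero, and the same is shown for Bayesian $D$-efficiency. Under a diffuse design almost all the information comes from the block totals, in contrast to the linear mixed model. Finally, the best sequential design has risk of order $1/\{nm\min(\sigma,nm)\}$, so that choosing blocks sequentially can reduce the risk by a factor of order $n/\log n$.
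\end{abstract}

\section{Introduction}

Experiments with a binary response are often run in blocks and analysed with a logistic random intercept model. The information matrix of this model has no closed form. Work on its design has therefore relied on approximations derived from quasi-likelihood or estimating equations, followed by numerical search \citep{moerbeek,tekle,woodsvdv,shi}. Analytical results are available when the block size diverges with the parameters held fixed \citep{jiang}.

\citet{ww} identified strong dependence as the difficult case. They let the random effect variance $\sigma^2$ diverge with the marginal effects held fixed, and expanded the likelihood of a block, allowing for near-ties between its linear predictors. They also showed that a fixed effects analysis breaks down in this limit, and observed numerically that the mixed model still permits precise estimation and that replication within blocks is inefficient. Their expansions concern a given block. They do not say how precise the best experiment can be, what it looks like, or whether the information matrix remains a valid guide to precision.

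We answer these questions by working with the Bayes risk itself. Theorem~\ref{th:order} gives the order of the smallest risk, uniformly in the number of blocks, the block size, the strength of dependence and the number of support blocks. Theorem~\ref{th:const} gives the exact constant for fixed block size. Near-ties turn out to supply almost all the information. A good design must make them occur for every plausible parameter value, which no design with a few support blocks can do. Theorem~\ref{th:D} reaches the same conclusion for Bayesian $D$-optimality, and Theorem~\ref{th:seq} determines the gain from sequential design.

Several earlier results are related. For logistic regression with large coefficients, normal covariates and no blocks, \citet{hsu} found the sample size needed to estimate the direction, up to logarithmic factors. The rate $(n\log n)^{-1/2}$, which appears below, is known for the location of a density that vanishes linearly at an endpoint \citep{woodroofe}. \citet{lin} based a design criterion for nonregular models on Hellinger distance. \citet{braess} showed that Bayesian optimal designs can need arbitrarily many support points as the prior widens; here the prior is fixed and may be arbitrarily narrow. Our lower bounds use a Hellinger form of the van Trees inequality, following \citet{takatsu}, with weight functions as in \citet{gill}.

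\section{Preliminaries}
\subsection{The model under strong dependence}

Block $i$ receives treatments $\zeta_i=(x_{i1},\ldots,x_{im})\in\X^m$ $(i=1,\ldots,n)$, where $m\ge2$. Given independent block effects $u_i\sim N(0,\sigma^2)$, the responses are independent and
\[
\pr(y_{ij}=1\mid u_i)=h(\sigma\eta_{ij}+u_i),\qquad \eta_{ij}=\alpha+\beta^\top x_{ij},
\]
where $h$ is the logistic function. The conditional parameters are thus $\sigma\gamma$, with $\gamma=(\alpha,\beta)$. Up to a factor that converges as $\sigma\to\infty$, $\gamma$ is the vector of marginal effects held fixed by \citet{ww}. Like them, we treat $\sigma$ as known.

Dropping the block index, we may write
\begin{equation}\label{eq:latent}
y_j=\ind(\eta_j+Z_j/\sigma>t),
\end{equation}
with $t=-u/\sigma$ standard normal and the $Z_j$ independent standard logistic. This defines the model for $1\le\sigma\le\infty$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
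\[
r=|\beta|,\qquad \theta=\beta/r,\qquad P=I-\theta\theta^\top,\qquad d_{jk}=x_j-x_k .
\]

\begin{assumption}
The design region $\X\subset\mathbb{R}^q$, $q\ge2$, is compact and convex with nonempty interior.
\end{assumption}
\begin{assumption}
The prior $\Lambda$ for $\gamma$ has a density $\lambda$ whose square root is Lipschitz. Its support $\Theta$ is a compact subset of $\{\beta\ne0\}$.
\end{assumption}

Uniform priors on boxes are covered by a remark in Appendix~3. Positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $\X$ and $\Lambda$. We write $A\asymp B$ if $cB\le A\le CB$.

\subsection{Optimality criteria}

Our main target is the direction $\theta$. It determines the ratios of the factor effects, the orientation of the response contours and the direction of steepest ascent, and it is the same on the conditional and marginal scales. It is also the only part of $\gamma$ for which strong dependence can make a block highly informative: the information in any block about $\alpha$ or $r$ is at most $C(1+m/\sigma)$; see Appendix~4. Define
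\[
R(n,m,\sigma,b)=\inf\int E_\gamma|\hat\theta-\theta|^2\,d\Lambda(\gamma),
\]
where the infimum is over all estimators and all designs $(\zeta_1,\ldots,\zeta_n)$ with at most $b$ distinct blocks. Taking $b=n$ leaves the design unrestricted. Let $R_{\rm seq}(n,m,\sigma)$ be the corresponding infimum when $\zeta_i$ may depend on the responses in earlier blocks.

We also consider the criterion of \citet{chaloner} used by \citet{ww}. An approximate design $\xi$ is a probability measure on $\X^m$. For $\sigma<\infty$, let $M(\xi,\gamma)$ be its exact information matrix for $\gamma$, and let $\psi(\xi)=\int\log|M(\xi,\gamma)|\,d\Lambda$. The Bayes $D$-efficiency of $\xi$ is $\exp[\{\psi(\xi)-\sup\psi\}/(q+1)]$.

\section{Fixed designs}
\subsection{Order of the smallest risk}

\begin{theorem}[Best attainable precision]\label{th:order}
There is a constant $C_0$ such that, for all $m\ge2$, $1\le\sigma\le\infty$, $b\ge C_0$ and $n\ge C_0\log m$,
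\[
R(n,m,\sigma,b)\asymp\frac{1}{nm^2\log(1+T)},\qquad T=\min(\sigma/m,\ bm,\ n^{1/2}).
\]
\end{theorem}

The lower bounds in Theorems~\ref{th:order}, \ref{th:const} and \ref{th:seq} are proved in Appendix~1 and the upper bounds in Appendix~2. A condition of the form $n\ge C_0\log m$ cannot be avoided, since for $\sigma=\infty$ all responses equal one with probability at least $e^{-Cn}$. If the design may be randomized, our upper bound holds uniformly on $\Theta$, so the rate is also minimax.

When $\sigma\le m$ the risk has order $(nm\sigma)^{-1}$, and depends on the blocking only through the number of units. When $\sigma>m$ the precision per block grows like $m^2$, and is further multiplied by a logarithm.

The logarithm has a simple explanation. Two units whose predictors differ by a small $\Delta\gg1/\sigma$ disagree with probability about $\phi(\eta)\Delta$. If their treatments are far apart, rotating $\beta$ changes $\Delta$ at unit rate, so the pair carries information of order $1/\Delta$. Averaging over gaps below the typical spacing $1/m$ gives $\int d\Delta/\Delta$. This integral is cut off by the largest of three scales: the noise level $1/\sigma$; the smallest gap, of order $1/(bm^2)$, that the design typically contains; and the estimation error itself, roughly $1/(mn^{1/2})$.

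\subsection{The limiting design problem}

Let $\Xi$ be the set of Lipschitz probability densities on $\mathbb{R}^{qm}$ that vanish outside $\X^m$. We use the Dirac notation $\int\delta_0(u^\top z)f(z)\,dz=|u|^{-1}\int_{u^\top z=0}f$, the last integral being with respect to surface measure. For $\xi\in\Xi$ define
\begin{equation}\label{eq:K}
K(\xi,\gamma)=\sum_{j\ne k}\int\delta_0(\beta^\top d_{jk})\,\phi(\eta_j)\,d_{jk}d_{jk}^\top\,\xi(\zeta)\,d\zeta,
\qquad
F(\xi)=\int r^{-2}\tr K(\xi,\gamma)^+\,d\Lambda .
\end{equation}
The matrix $K$ records how often pairs of units are tied, and the directions in which their treatments then differ. It satisfies $K\beta=0$. Its inverse on $\beta^\perp$ is $K^+$, and $\tr K^+=\infty$ if that inverse does not exist. For a smooth compactly supported function $V(\gamma)$ with values in the $q\times q$ matrices, define
\[
\En_V(\zeta)=\sum_{j\ne k}\int\delta_0(\beta^\top d_{jk})\,\phi(\eta_j)\,|V^\top d_{jk}|^2\,\lambda(\gamma)\,d\gamma,
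\qquad
\ell(V)=\int r^{-1}\tr(PV)\,d\Lambda ,
\]
where terms with $d_{jk}=0$ are zero.

\begin{theorem}[Exact constant]\label{th:const}
Fix $m\ge2$. As $n$, $\sigma$ and $b$ tend to infinity at arbitrary rates, with $\sigma=\infty$ allowed,
\[
n\log\{\min(\sigma,b,n^{1/2})\}\,R(n,m,\sigma,b)\to\kappa_m\in(0,\infty),
\]
where
\begin{equation}\label{eq:dual}
\kappa_m=\inf_{\xi\in\Xi}F(\xi)=\sup_V\Big\{2\ell(V)-\max_{\zeta\in\X^m}\En_V(\zeta)\Big\}.
\end{equation}
\end{theorem}

The first problem in \eqref{eq:dual} is convex. It involves only pairs of units, and needs neither enumeration of the $2^m$ outcomes nor integration over the random effect. The second plays the part of an equivalence theorem, since any $V$ certifies a lower bound on the efficiency of a proposed $\xi$.

The proof is constructive. The value $F(\xi)$ is approached by drawing the support blocks at random from $\xi$ and adding a small fixed pilot design. The estimator is a one-step correction of a pilot estimate $\tilde\beta$, based on the sum of $d_{jk}/(\tilde\beta^\top d_{jk})$ over nearly tied pairs with $y_j=1$ and $y_k=0$.

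Theorem~\ref{th:const} gives the exact cost of limiting the support:
\[
\frac{R(n,m,\sigma,n)}{R(n,m,\sigma,b)}\sim\min\Big\{1,\ \frac{\log b}{\log\min(\sigma,n^{1/2})}\Big\}.
\]
Full efficiency therefore requires $\min(\sigma,n^{1/2})^{1-o(1)}$ distinct blocks, and that number is enough.

\subsection{Bayesian $D$-optimal designs}

Let $\psi^*(\sigma,b)$ be the supremum of $\psi$ over approximate designs with at most $b$ support blocks, where $b=\infty$ means no restriction.

\begin{theorem}[Bayesian $D$-optimality]\label{th:D}
Fix $m\ge2$. Uniformly over all sufficiently large $\sigma<\infty$ and $b\le\infty$,
\[
\psi^*(\sigma,b)=(q-1)\log\log\min(\sigma,b)+O(1).
\]
\end{theorem}

For $b\le\sigma$, the best design with $b$ support blocks thus has Bayes $D$-efficiency of order $(\log b/\log\sigma)^{(q-1)/(q+1)}$. A Bayesian $D$-optimal design has at least $\sigma^c$ support blocks for some $c>0$. If a numerical search is confined to a bounded number of support blocks, its efficiency tends to zero as $\sigma\to\infty$, however accurately the information matrix is evaluated.

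\subsection{Inter-block information}

The block total $y_+=\sum_jy_j$ is sufficient for the block effect. Hence $M=M_{\rm intra}+M_{\rm inter}$, where $M_{\rm intra}$ is the information in the conditional likelihood given $y_+$ and $M_{\rm inter}$ is the information in $y_+$. \citet{neuhaus} studied the efficiency lost by using only the first part.

Fix a ball in $\X$, with centre $x_0$ and radius $3\varrho$. Let $\xi_0\in\Xi$ draw the $m$ treatments independently from a fixed smooth density that is positive exactly on the interior of this ball.

\begin{proposition}\label{pr:intra}
Let $\sigma<\infty$. (i) Every design has $\int\tr M_{\rm intra}\,d\Lambda\le Cm\min(m,\sigma)$. (ii) If $\sigma\ge Cm$ and $\gamma\in\Theta$, the information under $\xi_0$ for a change in $\beta$ along any unit vector orthogonal to $\beta$ is at least $cm^2\log(\sigma/m)$.
\end{proposition}

Averaged over the prior, the block totals under $\xi_0$ therefore carry all but a fraction $O\{1/\log(\sigma/m)\}$ of the information about $\theta$. In the linear mixed model the opposite holds: inter-block information vanishes as the block variance grows. Part (ii) and Theorem~\ref{th:order} also show that the information matrix overstates the attainable precision by an unbounded factor when $\log(\sigma/m)/\log n\to\infty$. Theorem~\ref{th:D} and Proposition~\ref{pr:intra} are proved in Appendix~4.

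\section{Sequential designs}

A fixed design can produce near-ties only by chance. A sequential design can aim at them.

\begin{theorem}[Best sequential precision]\label{th:seq}
For all $m\ge2$, $1\le\sigma\le\infty$ and $n\ge C_0\log m$,
\[
R_{\rm seq}(n,m,\sigma)\asymp\frac{1}{nm\min(\sigma,nm)} .
\]
\end{theorem}

Up to logarithmic factors, this is the rate found by \citet{hsu} for $nm$ independent observations without block effects. Sequential design thus improves on the best fixed design by an unbounded factor exactly when $\sigma/m$ and $n$ both diverge. For $\sigma\ge nm$ the factor has order $n/\log n$, however narrow the prior.

\section{Example: a spherical design region}

Let $\X$ be the unit ball. Suppose that $\Lambda$ is invariant under orthogonal transformations of $\beta$, and that $|\alpha|\le1$ and $r\le r_0$ on $\Theta$. Put
\[
S_m=\max_{\zeta\in\X^m}\sum_{j<k}|d_{jk}|,\qquad
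\kappa_*=\frac{(q-1)^2}{2f_q}\int\frac{d\Lambda}{r\phi(\alpha)},\qquad
f_q=\frac{\Gamma(q/2)}{\pi^{1/2}\Gamma\{(q-1)/2\}} .
\]

\begin{corollary}\label{co:ball}
In this setting
\[
\frac{\kappa_*}{S_m}\le\kappa_m\le\min\Big(\frac{\kappa_*}{2\lfloor m^2/4\rfloor},\ e^{r_0^2/2}\frac{\kappa_*}{S_m}\Big).
\]
In particular $\kappa_2=\kappa_*/2$.
\end{corollary}

The proof is in Appendix~3. Both upper bounds come from a single configuration, rotated at random and slightly perturbed. The first splits the block evenly between two antipodal points. This is optimal for $m=2$. It has limiting efficiency above $2^{-1/2}$ for every even $m$, because $S_m^2\le m^3(m-1)/2$ by the Cauchy--Schwarz inequality. The second configuration maximizes the sum of distances, and becomes optimal as $r_0\to0$. It is a regular simplex if $m\le q+1$, and a regular polygon if $q=2$ \citep{fejes}.

The perturbation is essential in the first design. At $\sigma=\infty$ exact replicates give identical responses, so an unperturbed block is worth only one pair, and the risk is larger by a factor $\lfloor m^2/4\rfloor$. This gives an instance, with an explicit cost, of the inefficiency of within-block replication observed by \citet{ww}.

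\section{Discussion}

Under strong dependence, efficient fixed designs use many different blocks and avoid exact replication within them, and their analysis must use the block totals. Much larger gains are available if blocks can be chosen one at a time. The logarithms grow slowly, so these conclusions are compatible with the good performance of small-support designs reported for moderate $\sigma$.

Our lower bounds remain valid when $\sigma$ or the random effect distribution is unknown, but our estimators use both. We have not determined the cost of estimating them, nor shown that maximum likelihood attains $\kappa_m$. The exact constant for growing $m$, and the extension to predictors with interactions, also remain open.

\section*{Appendix 1: Lower bounds}

Hellinger distance is normalized by $H^2=\int(p^{1/2}-p'^{1/2})^2$. For a given block, let $\rho_{jk}=|\beta^\top d_{jk}|/|d_{jk}|$, with $\rho_{jk}=\infty$ if $d_{jk}=0$, and let $\rho_j=\min_k\rho_{jk}$. Since $\lambda$ is bounded with compact support,
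\begin{equation}\label{eq:rho}
\Lambda(\rho_{jk}<z)\le Cz\qquad(z>0).
\end{equation}
Let $v(\gamma)\in\mathbb{R}^q$ be smooth and compactly supported, and define $\En_v$ in the same way as $\En_V$. Constants in this appendix may depend on $v$ or $V$. Put $\gamma_\delta=(\alpha,\beta+\delta v(\gamma))$, and let $H_\zeta$ be the distance between the laws of the responses in block $\zeta$ at $\gamma$ and at $\gamma_\delta$.

\begin{lemma}\label{le:hell}
(i) $H_\zeta^2\le Cm\delta\min(1,\sigma\delta)$.

(ii) Let $\epsilon$ be sufficiently small, $0<\delta\le\epsilon^2$, $\tau=\max(1/\sigma,\delta/\epsilon)$ and $\tau'\ge0$. Suppose that $0\le\chi(\gamma)\le1$ and that $\chi=0$ whenever some $\rho_{jk}<\tau'$. Then
\[
\frac4{\delta^2}\int\chi^2H_\zeta^2\,d\Lambda\le(1+C\epsilon)\,\En_v(\zeta)\log_+\frac1{m\max(\tau,\tau')}+\frac{Cm^2}{\epsilon}.
\]
\end{lemma}

\begin{proof}
We take $\sigma<\infty$; the case $\sigma=\infty$ follows by taking limits. The idea is to move the threshold $t$ so that it follows the predictors.

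Fix $\gamma$ and put $a_j=v^\top x_j$. Call unit $j$ \emph{crowded} if $\rho_j<\tau$. Let $g$ be the piecewise linear interpolant of the points $(\eta_j,a_j)$ for the uncrowded units, constant outside their range, with $g=0$ if there are none. Then $|g|\le C$ and $\delta|g'|\le\delta|v|/\tau\le C\epsilon\le1/2$. For uncrowded $j$,
\begin{equation}\label{eq:cone}
|g(t)-a_j|\le|v|\,|t-\eta_j|/\rho_j ,
\end{equation}
because this holds at every node.

Under $\gamma_\delta$, write the threshold as $t+\delta g(t)$, where $t$ has density $p_\delta=\phi(t+\delta g)(1+\delta g')$. Given $t$, the logits of $y_j$ in the two models are $s_j=\sigma(\eta_j-t)$ and $s_j'=s_j+\sigma\delta\{a_j-g(t)\}$. Since $h'(z)\le e^{-|z|}$, the squared distance between these Bernoulli laws is at most $B_j(t)=(\int_{s_j}^{s_j'}e^{-|z|/2}dz)^2$. Revealing $t$ cannot decrease Hellinger distance, and $p_0$ and $p_\delta$ are bounded, so
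\begin{equation}\label{eq:split}
H_\zeta^2\le H^2(p_0,p_\delta)+C\sum_j\int B_j(t)\,dt .
\end{equation}

For every $j$ we have $|s_j'-s_j|\le C\sigma\delta$. Hence $B_j^{1/2}\le C\min(1,\sigma\delta)$ and $\int B_j^{1/2}dt\le C\delta$, so $\int B_j\,dt\le C\delta\min(1,\sigma\delta)$. The same argument with $g=0$ proves (i).

For uncrowded $j$, \eqref{eq:cone} gives $|s_j'-s_j|\le\delta|v||s_j|/\rho_j\le|s_j|/2$. Thus $B_j\le C(\delta s_j/\rho_j)^2e^{-|s_j|/2}$ and $\int B_j\,dt\le C\delta^2/(\sigma\rho_j^2)$. By \eqref{eq:rho}, the number of crowded units has prior mean at most $Cm^2\tau$, and the sum of $\rho_j^{-2}$ over uncrowded units has prior mean at most $Cm^2/\tau$. The sum in \eqref{eq:split} therefore has prior mean at most
\[
Cm^2\{\tau\delta\min(1,\sigma\delta)+\delta^2/(\sigma\tau)\}\le Cm^2\delta^2/\epsilon .
\]

Next, the path $p_s$ $(0\le s\le\delta)$ has score $g'/(1+sg')-(t+sg)g$. As $g'$ vanishes outside a fixed bounded interval, the norm of this score in $L^2(p_s)$ is at most $(1+C\epsilon)A^{1/2}+C$, where $A=\int g'^2\phi$. Hence
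\[
4\delta^{-2}H^2(p_0,p_\delta)\le(1+C\epsilon)A+C/\epsilon .
\]
Intervals between adjacent nodes with $\rho_{jk}>1/m$ contribute at most $Cm^2$ to $A$ in total. Any other interval contributes
\begin{equation}\label{eq:pair}
|d_{jk}|\,(v^\top e)^2\,\bar\phi/|\beta^\top e|,
\end{equation}
where $e=d_{jk}/|d_{jk}|$ and $\bar\phi$ is the mean of $\phi$ between $\eta_j$ and $\eta_k$. Where $\chi>0$, such an interval has $\max(\tau,\tau')\le|\beta^\top e|\le1/m$. We bound the total by summing \eqref{eq:pair} over all pairs $j<k$ in this range.

Let $f_{jk}(z)$ be the integral of $|d_{jk}|(v^\top e)^2\bar\phi\lambda$ over the hyperplane $\beta^\top e=z$. It is Lipschitz, uniformly in the block, and $2\sum_{j<k}f_{jk}(0)=\En_v(\zeta)$. Integrating $f_{jk}(z)/|z|$ over the range gives at most $2f_{jk}(0)\log_+[1/\{m\max(\tau,\tau')\}]+C$. This proves (ii).
\end{proof}

\begin{lemma}\label{le:vt}
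Consider any design, possibly sequential, and any estimator, with Bayes risk $R$. Let $0\le\chi\le1$ be Lipschitz. Let $H_k$ be the distance between the laws of all the data at $\gamma$ and $\gamma_\delta$ when $v$ is the $k$th column of $V$, and put
\[
D_k=\Big(\frac4{\delta^2}\int\chi^2H_k^2\,d\Lambda\Big)^{1/2}+C(1+\operatorname{Lip}\chi),\qquad D^2=\sum_{k=1}^qD_k^2 .
\]
For all sufficiently small $\delta$,
\[
\ell(V)-C\Lambda(\chi<1)-C\delta\le(R^{1/2}+C\delta)D .
\]
\end{lemma}

\begin{proof}
Fix $k$ and let $R_k$ be the risk of $\hat\theta_k$. The map $\gamma\mapsto\gamma_\delta$ is a diffeomorphism with Jacobian $J_\delta=1+O(\delta)$. Let $f=\chi\lambda^{1/2}$, let $p_\gamma$ be the density of the data, and put $G_0=f(\gamma)p_\gamma^{1/2}$ and $G_1=f(\gamma_\delta)(J_\delta p_{\gamma_\delta})^{1/2}$. Integrating over $\gamma$ and the data, and changing variables,
\[
\int(\hat\theta_k-\theta_k)(G_1^2-G_0^2)=\delta\int\chi^2v^\top\nabla_\beta\theta_k\,d\Lambda+O(\delta^2).
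\]
By the Cauchy--Schwarz inequality the left side is at most $\|(\hat\theta_k-\theta_k)(G_1+G_0)\|_2\,\|G_1-G_0\|_2$. By the triangle inequality the first factor is at most $2R_k^{1/2}+C\delta$ and the second is at most $\delta D_k/2$. Sum over $k$ and use $\nabla_\beta\theta=P/r$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:order} and \ref{th:const}]
Consider a design with at most $b$ distinct blocks. Put $L=\log(1+T)$ and $\delta=\epsilon^2(nm^2L)^{-1/2}\le\epsilon^2$. If $T=bm$, let $\rho$ be the smallest $\rho_{jk}$ in any block, and set
\[
\tau'=\epsilon/(bm^2),\qquad \chi=\min\{1,(\rho/\tau'-1)_+\}.
\]
Otherwise set $\tau'=0$ and $\chi=1$. In both cases $\Lambda(\chi<1)\le C\epsilon$ and $\operatorname{Lip}\chi\le mn^{1/2}/\epsilon$.

Suppose that $T\ge1$. For each of the three possible values of $T$ we have $1/\{m\max(\tau,\tau')\}\le T\max(1,L^{1/2})/\epsilon$. Squared Hellinger distance is subadditive over blocks, and $\En_V\le Cm^2$, so Lemma~\ref{le:hell}(ii) gives
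\begin{equation}\label{eq:D}
D^2\le(1+C\epsilon)\,nL\max_\zeta\En_V(\zeta)+Cnm^2(\epsilon^{-3}+\log_+L).
\end{equation}
If $T<1$, then $T=\sigma/m$, and Lemma~\ref{le:hell}(i) gives $D^2\le Cnm\sigma\le Cnm^2L$. In either case $\delta D\le C\epsilon^{1/2}$, and Lemma~\ref{le:vt} yields
\begin{equation}\label{eq:low}
\ell(V)-C\epsilon^{1/2}\le R^{1/2}D .
\end{equation}
Take $V=I$ on $\Theta$, so that $\ell(V)>0$, and fix a small $\epsilon$. This gives $R\ge c/(nm^2L)$.

Now let $m$ be fixed and $T\to\infty$. For any $V$, combine \eqref{eq:D} and \eqref{eq:low} with $2R^{1/2}D\le nLR+D^2/(nL)$, and then let $\epsilon\to0$. We obtain
\[
\liminf nLR\ge2\ell(V)-\max_\zeta\En_V(\zeta).
\]
Here $L\sim\log\min(\sigma,b,n^{1/2})$. The two expressions in \eqref{eq:dual} are shown to be equal in Appendix~3.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:seq}]
Conditioning successively on earlier blocks shows that the affinity $1-H_k^2/2$ is at least $\{\inf_\zeta(1-H_\zeta^2/2)\}^n$. Hence $H_k^2\le n\sup_\zeta H_\zeta^2$. Take $\delta=\epsilon\{nm\min(\sigma,nm)\}^{-1/2}$, $\chi=1$ and $V=I$ on $\Theta$. Lemma~\ref{le:hell}(i) gives $H_k^2\le C\epsilon$, so $\delta D\le C\epsilon^{1/2}$. For a small fixed $\epsilon$, Lemma~\ref{le:vt} gives $R^{1/2}\ge c\delta$.
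\end{proof}

\section*{Appendix 2: Upper bounds}

The marginal mean is $\mu(\eta)=E\,\Phi(\eta+Z/\sigma)$, with $Z$ standard logistic. Uniformly in $\sigma\ge1$, each derivative of $\mu$ is bounded, $\mu'\ge c$ on a given bounded set, and $|\mu'-\phi|\le C/\sigma$. We first attain the rate of Theorem~\ref{th:order} without its logarithmic gain.

\begin{lemma}[Pilot estimator]\label{le:pilot}
Let $n_1\ge C\log m$. There is a design with $n_1$ blocks, at most $C$ of them distinct, and an estimator $\tilde\gamma=(\tilde\alpha,\tilde r\tilde\theta)$ with values in a fixed compact set $\Theta'\subset\{\beta\ne0\}$, such that for all $\gamma\in\Theta$ and $z>0$,
\[
\pr(|\tilde\gamma-\gamma|>z)\le Ce^{-cn_1z^2},\qquad
E|\tilde\theta-\theta|^4\le C\{n_1m\min(m,\sigma)\}^{-2}.
\]
\end{lemma}

\begin{proof}
Divide the blocks as equally as possible among the types described below.

First use $q+1$ types whose first treatments are affinely independent. Let $\check\gamma\in\Theta$ be a least squares fit of the marginal means to their first responses. By Hoeffding's inequality, $\check\gamma$ satisfies the first bound.

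Next, for each $k\ne l$, consider the circle $x(\omega)=x_0+\varrho(e_k\cos\omega+e_l\sin\omega)$, where the $e_k$ are coordinate vectors, and let $\eta(\omega)$ be the predictor on it. Use the block with treatments $x(\omega_j)$, $\omega_j=2\pi j/m$, and put $G=m^{-1}\sum_jy_j(\cos\omega_j,\sin\omega_j)$. Replacing the sum by an integral, and integrating by parts, gives
\[
E(G)=k_\gamma(\beta_k,\beta_l)+Q(\gamma),\qquad c\le k_\gamma\le C .
\]
The Riemann sum error $Q$ is a known function with gradient $O(1/m)$. Let $\hat G$ be the average of $G$ over blocks of this type, minus $Q(\check\gamma)$. Then $\hat G-k_\gamma(\beta_k,\beta_l)$ also satisfies the first tail bound.

We have $m(\beta_kG_2-\beta_lG_1)=\sum_jy_ja(\omega_j)$, where $a=-\eta'/\varrho$. Condition on $t$, and note that $\eta$ has two monotone pieces on the circle. The function $a\,h\{\sigma(\eta-t)\}$ has integral zero and total variation at most $C$, so the conditional mean of the sum is $O(1)$. The function $|a|\,h'\{\sigma(\eta-t)\}$ has integral at most $C/\sigma$ and total variation at most $C$, so the conditional variance is at most $C(1+m/\sigma)$. For $\sigma=\infty$ the same bound on the mean holds and the variance is zero. The summands are bounded and conditionally independent, so the sum has fourth moment at most $C(1+m/\sigma)^2$. Averaging over blocks, and using the bound on the gradient of $Q$,
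\begin{equation}\label{eq:cross}
E(\beta_k\hat G_2-\beta_l\hat G_1)^4\le C\{(1+m/\sigma)/(n_1m^2)\}^2 .
\end{equation}

Choose $k$ to maximize $|\check\beta_k|$ and estimate each $\beta_l/\beta_k$ by the corresponding $\hat G_2/\hat G_1$. Let $\tilde\theta$ be the unit vector with these ratios and with $k$th entry of the same sign as $\check\beta_k$; define it arbitrarily if a denominator vanishes. Put $\tilde\alpha=\check\alpha$ and $\tilde r=|\check\beta|$. Outside an event of probability $Ce^{-cn_1}\le C(n_1m^2)^{-2}$, the sign is correct and $|\beta_k|,|\hat G_1|\ge c$. Each ratio then has error at most $C|\beta_k\hat G_2-\beta_l\hat G_1|$. Both claims follow, the second from \eqref{eq:cross}.
\end{proof}

We next define the correction. Fix $\tilde\gamma\in\Theta\cup\Theta'$, and use a tilde for quantities evaluated there. Let $T$ be any number with $3\le T\le\sigma/m$, and from now on put $L=\log T$ and $\tau=1/(mT)\ge1/\sigma$. With $\Delta_{jk}=\tilde\beta^\top d_{jk}$, let $\sum^*$ run over ordered pairs with $\tau\le\Delta_{jk}\le1/m$, and define
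\[
s=\sum\nolimits^*y_j(1-y_k)\frac{\tilde Pd_{jk}}{\Delta_{jk}},\qquad
J=\sum\nolimits^*\phi(\tilde\eta_j)\frac{\tilde Pd_{jk}d_{jk}^\top\tilde P}{\Delta_{jk}},\qquad
N_i=\sum\nolimits^*\Delta_{jk}^{-i}.
\]
Blocks are drawn from $\xi$. Either $\xi=\xi_0$ and $m$ is arbitrary, or $m$ and $\xi\in\Xi$ are fixed and constants may depend on them. Write $\tilde K=K(\xi,\tilde\gamma)$. From \eqref{eq:K}, $K(\xi,\gamma)$ is continuous in $\gamma$, and $cm^2P\le K(\xi_0,\gamma)\le Cm^2P$ on $\Theta\cup\Theta'$.

\begin{lemma}\label{le:pair}
Let $w=|\gamma-\tilde\gamma|$ and $v=\tilde P\beta$. Suppose that $w\le c_0$, a small constant.

(i) For every block,
\[
|E_\gamma(s\mid\zeta)-E_{\tilde\gamma}(s\mid\zeta)-Jv|\le C\{wN_0+|v|(\tau+|v|)N_2\}.
\]

(ii) Let bars denote averages over $b'\ge cT/m$ independent blocks from $\xi$. In root mean square,
\[
\|\bar N_0\|_2\le Cm,\qquad\|\bar N_2\|_2\le Cm^2/\tau,\qquad\|\bar J-L\tilde K\|_2\le Cm^2 .
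\]

(iii) Averaging over both the block and its responses,
\[
|E_\gamma(ss^\top)-L\tilde K|\le Cm^2(1+wL+|v|^2/\tau^2).
\]
\end{lemma}

\begin{proof}
Part (i). Consider one pair in $\sum^*$ and drop the subscripts on $d$ and $\Delta$. The identity $h(a)\{1-h(a')\}=\{h(a)-h(a')\}/(1-e^{a'-a})$ gives
\[
\pi_\gamma:=\pr\nolimits_\gamma(y_j=1,y_k=0)=f_\sigma(\eta_j-\eta_k)\,\bar\mu'_\gamma,\qquad f_\sigma(z)=\frac{z}{1-e^{-\sigma z}},
\]
where $\bar\mu'_\gamma$ is the mean of $\mu'$ between $\eta_j$ and $\eta_k$, and $f_\infty(z)=z_+$. The function $f_\sigma$ is nonnegative, nondecreasing, convex and $1$-Lipschitz, with $f_\sigma(0)=1/\sigma$ and $f_\sigma(z)-f_\sigma(-z)=z$. For $z>0$ it follows that $0\le f_\sigma(z)-z\le\tau$ and $0\le1-f_\sigma'(z)\le\tau/z$.

Put $r_*=\tilde\theta^\top\beta$. Then $|v|\le w$ and $\eta_j-\eta_k=(r_*/\tilde r)\Delta+v^\top d=\Delta+v^\top d+O(w\Delta)$. Treating the cases $|v^\top d|\le\Delta/2$ and $|v^\top d|>\Delta/2$ separately, we find
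\[
f_\sigma(\eta_j-\eta_k)-f_\sigma(\Delta)=v^\top d+O\{w\Delta+|v|(\tau+|v|)/\Delta\}.
\]
Also $f_\sigma(\Delta)\le2\Delta$, $\bar\mu'_\gamma-\bar\mu'_{\tilde\gamma}=O(w)$ and $\bar\mu'_{\tilde\gamma}=\phi(\tilde\eta_j)+O(\Delta)$. Since $|v|w\le w^2\Delta+|v|^2/\Delta$,
\[
\pi_\gamma-\pi_{\tilde\gamma}=\phi(\tilde\eta_j)v^\top d+O\{w\Delta+|v|(\tau+|v|)/\Delta\}.
\]
Multiply by $\tilde Pd/\Delta$ and sum.

Part (ii). Any four or fewer of the variables $z_j=\tilde\beta^\top x_j$ have a bounded joint density and bounded support. Consider a sum over pairs whose terms are bounded by $u(\Delta_{jk})$. Its mean is at most $Cm^2\int u$ in absolute value. Its variance is at most $Cm^2\int u^2+Cm^3(\int u)^2$, because either disjoint pairs are independent or $m$ is fixed. The variances of $N_0$, $N_2$ and the entries of $J$ are therefore at most $Cm$, $Cm^3T/\tau^2$ and $Cm^3T$.

Moreover $E(J)=\int_\tau^{1/m}K_z\,dz/z$, where $K_z$ is obtained from $\tilde K$ by replacing $\delta_0(\Delta_{jk})$ by $\delta_0(\Delta_{jk}-z)$ and $d_{jk}d_{jk}^\top$ by $\tilde Pd_{jk}d_{jk}^\top\tilde P$. Since the density of each pair of treatments is Lipschitz, $|K_z-\tilde K|\le Cm^2z$. Thus $E(J)=L\tilde K+O(m)$, and the three bounds follow.

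Part (iii). The estimates in part (i), with the Lipschitz property of $f_\sigma$, give $\pi_\gamma=\Delta\phi(\tilde\eta_j)+O(\tau+\Delta^2+w\Delta+|v|)$. The products of each term of $s$ with itself therefore contribute $E(J)+O\{m^2(1+wL+|v|/\tau)\}$.

A product of terms for different pairs $(j,k)$ and $(j',k')$ vanishes unless $j=j'$, or $k=k'$, or the pairs are disjoint. Condition on $t$ and the $Z$ in \eqref{eq:latent}. Put $t'=(t-\alpha)\tilde r/r_*$ and $B=C(|v|+\sum|Z_l|/\sigma)$, the sum being over the three or four units involved. Then $y_j=1$ implies $z_j\ge t'-B$, and $y_k=0$ implies $z_k\le t'+B$. Each term of $s$ is thus bounded by a constant times
\[
W(z_j,z_k)=\frac{\ind(z_j\ge t'-B,\ z_k\le t'+B,\ \tau\le z_j-z_k\le1/m)}{z_j-z_k}.
\]
The integral $\int W\,dz_k$ is always at most $L$. It is at most $\log_+\{1/(mz)\}$ when $z_j=t'+B+z$ with $z>0$. Consequently
\[
\int\Big(\int W\,dz_k\Big)^idz_j\le2BL^i+C/m\qquad(i=1,2),
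\]
and likewise with the order of the variables reversed. The remaining products contribute at most
\[
Cm^3E(BL^2+1/m)+Cm^4E(BL+1/m)^2 .
\]
Since $E(B^2)\le C(|v|+\tau)^2$ and $m\tau L^2=L^2/T\le C$, this is at most $Cm^2(1+|v|^2/\tau^2)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:order} and \ref{th:const}]
Let $T$ be as in Theorem~\ref{th:order}. If $T<3$, Lemma~\ref{le:pilot} with $n_1=n$ suffices. Suppose that $T\ge3$, and that $K(\xi,\cdot)\ge cm^2P$ on $\Theta'$. Fix $\epsilon\in(0,1/2]$, on which constants may now depend.

Use $n_1=\lceil\epsilon n\rceil$ blocks for the pilot. Independently draw $b'=\min(\lfloor b/2\rfloor,\lceil n^{1/2}\rceil)$ blocks from $\xi$, and replicate them equally to give $n_2=b'\lfloor(n-n_1)/b'\rfloor$ blocks. Any blocks left over repeat an existing one and are ignored. The whole design is chosen in advance, has at most $b$ distinct blocks, and has $b'\ge cT/m$. With $\tilde\gamma$ the pilot estimate, put
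\[
\hat v=\frac{\tilde K^+}{n_2L}\sum_{i=1}^{n_2}\{s_i-E_{\tilde\gamma}(s_i\mid\zeta_i)\},\qquad
\hat\theta=\frac{\tilde\beta+\hat v}{|\tilde\beta+\hat v|}.
\]

Condition on a pilot estimate with $w\le c_0$. Given the design, the $s_i$ are independent. Split the mean squared error of $\hat v$ into variance and squared bias, and average over the design. Lemma~\ref{le:pair} gives
\[
E|\hat v-v|^2\le\frac{\tr\tilde K^+}{n_2L}+\frac{C(1+wL+|v|^2/\tau^2)}{nm^2L^2}+\frac{C}{L^2}\Big(\frac{w^2}{m^2}+|v|^2+\frac{|v|^4}{\tau^2}\Big).
\]
As $|v|\le r|\tilde\theta-\theta|$ and $\sigma\ge m$, Lemma~\ref{le:pilot} gives $E(w^4)\le Cn^{-2}$ and $E|v|^4\le C(nm^2)^{-2}$. Also $\tau^{-2}\le nm^2$ and $L\le\log n$. The last two terms therefore have expectation at most $C/(nm^2L^2)$.

The vectors $\hat\theta$ and $\theta$ are the projections of $\tilde\theta+\hat v/\tilde r$ and $\tilde\theta+v/r_*$ onto the unit ball. Hence $|\hat\theta-\theta|\le|\hat v-v|/\tilde r+Cw|v|$. The event $w>c_0$ has probability at most $Ce^{-cn}\le C/(nm^2L^2)$. Uniformly on $\Theta$, we conclude that
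\begin{equation}\label{eq:up}
(E|\hat\theta-\theta|^2)^{1/2}\le\Big\{\frac{E(\tilde r^{-2}\tr\tilde K^+)}{n_2L}\Big\}^{1/2}+\frac{C}{n^{1/2}mL}.
\end{equation}
Some realization of the random design has Bayes risk no greater than the average.

Taking $\xi=\xi_0$ and $\epsilon=1/2$ proves Theorem~\ref{th:order}. For Theorem~\ref{th:const}, take any $\xi_1\in\Xi$ and put $\xi=(1-\epsilon)\xi_1+\epsilon\xi_0$. Then $n_2/n\to1-\epsilon$ and $\tilde\gamma\to\gamma$ in probability, so \eqref{eq:up} and bounded convergence give
\[
\limsup nLR\le(1-\epsilon)^{-1}F(\xi)\le(1-\epsilon)^{-2}F(\xi_1).
\]
Let $\epsilon\to0$ and minimize over $\xi_1$. The limit is positive and finite by Theorem~\ref{th:order}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:seq}]
Use half the blocks for the pilot. The event $w>c_0$ has probability at most $C(nm)^{-2}$, so we work on its complement. Extend $\tilde\theta$ to an orthonormal basis $\tilde\theta,e_2,\ldots,e_q$. By the projection argument above, it suffices to estimate each ratio $\vartheta=e_l^\top\beta/r_*\in[-1,1]$. We give $\lfloor n/(2q)\rfloor$ blocks to each ratio and use stochastic approximation \citep{robbins}.

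Given a current estimate $\hat\vartheta\in[-1,1]$, use a block containing the $m'=\lfloor m/2\rfloor$ pairs
\[
x_j=x_0+\varrho(j/m')\tilde\theta,\qquad x_j^*=x_j+\varrho(e_l-\hat\vartheta\tilde\theta).
\]
Each pair has predictor difference $\Delta=\varrho r_*(\vartheta-\hat\vartheta)$. Let $S$ be the average of $y_j^*-y_j$. Then $E(S)=k(\vartheta-\hat\vartheta)$ with $c\le k\le C$, and $E\{\var(S\mid t)\}\le C/(m\sigma)$.

The quantity $m'|E(S\mid t)|$ is the expected number of $j$ for which $t+Z/\sigma$ lies between $\eta_j$ and $\eta_j+\Delta$. The $\eta_j$ are at least $c/m$ apart, so $|E(S\mid t)|\le C(|\Delta|+1/m)$. Since $E(S\mid t)$ has constant sign and mean $O(|\Delta|)$,
\[
E(S^2)\le C\{\Delta^2+|\Delta|/m+1/(m\sigma)\}.
\]

Start from $\hat\vartheta_{i_0}=0$, and let $\hat\vartheta_{i+1}$ be the projection of $\hat\vartheta_i+a_0S_i/i$ onto $[-1,1]$. Put $u_i=E\{(\hat\vartheta_i-\vartheta)^2\ind(w\le c_0)\}$. Then
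\[
u_{i+1}\le(1-2ca_0/i)u_i+Ca_0^2i^{-2}\{u_i+u_i^{1/2}/m+1/(m\sigma)\}.
\]
Choose $a_0$ so that $2ca_0=5$, and a constant $i_0\ge\max(5,Ca_0^2)$. The inequality between arithmetic and geometric means gives
\[
u_{i+1}\le(1-3/i)u_i+C/(m^2i^3)+C/(m\sigma i^2).
\]
Lemma~\ref{le:pilot} gives $u_{i_0}\le C/m^2+C/(m\sigma)$. By induction, $u_i\le C\{(mi)^{-2}+(m\sigma i)^{-1}\}$, as required.
\end{proof}

\section*{Appendix 3: The limiting design problem}

\begin{proof}[Proof of the second equality in \eqref{eq:dual}]
For bounded measurable $V$ put $\Psi(\xi,V)=\int\tr\{V^\top K(\xi,\gamma)V\}\,d\Lambda$ and $\Psi(V)=\sup_{\xi\in\Xi}\Psi(\xi,V)$. Write $F^*=\inf_\Xi F$. For smooth $V$, exchanging the integrals gives $\Psi(\xi,V)=\int\En_V\,\xi\,d\zeta$. The function $\En_V$ is continuous, and every point mass on $\X^m$ is a weak limit of members of $\Xi$, so $\Psi(V)=\max_\zeta\En_V$. Completing the square gives $2\ell(V)-\Psi(\xi,V)\le F(\xi)$. The supremum in \eqref{eq:dual} is therefore at most $F^*$.

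For the converse, given $\xi$, put $\xi'=(1-\epsilon)\xi+\epsilon\xi_0$ and $V=(1-\epsilon)r^{-1}K(\xi',\gamma)^+$. Then $|V|\le C/\epsilon$. Since $(1-\epsilon)K(\xi,\gamma)\le K(\xi',\gamma)$,
\[
2\ell(V)-\Psi(\xi,V)\ge(1-\epsilon)F(\xi')\ge(1-\epsilon)F^* .
\]
The left side is affine in $\xi$. It is concave and weakly upper semicontinuous in $V$ on the weakly compact convex set $\{|V|\le C/\epsilon\}\subset L^2(\Lambda)$. Under these conditions the minimax theorem of \citet{fan} allows the infimum and maximum to be exchanged. Hence there is a single bounded measurable $V$ with $2\ell(V)-\Psi(V)\ge(1-\epsilon)F^*$. Set $V=0$ where $\lambda=0$.

It remains to smooth $V$. For a scalar $a$ and a matrix $A$, with $(a,A)$ near $(0,I)$, put $\gamma^\circ=(\alpha+a,A\beta)$ and $V_{a,A}(\gamma)=A^{-1}V(\gamma^\circ)$. By convexity of $\X$ there is $s=1-o(1)$ such that $x\mapsto x_0+sA^{-\top}(x-x_0)$ maps $\X$ into itself. This map carries each $\xi\in\Xi$ to some $\xi^\circ\in\Xi$, and carries ties at $\gamma$ to ties at $\gamma^\circ$. By \eqref{eq:K}, uniformly in $\xi$ and $\gamma\in\Theta$,
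\[
A^{-\top}K(\xi,\gamma)A^{-1}\le\{1+o(1)\}K(\xi^\circ,\gamma^\circ).
\]
Change variables from $\gamma$ to $\gamma^\circ$. The density $\lambda$ is uniformly continuous, $V$ is bounded, and the integral of $\tr K(\xi^\circ,\cdot)$ over a fixed compact set is bounded uniformly in $\xi^\circ$. It follows that $\Psi(V_{a,A})\le\Psi(V)+o(1)$.

Let $\bar V$ be the average of $V_{a,A}$ against a smooth density for $(a,A)$ whose support shrinks to $(0,I)$. Then $\bar V$ is smooth on $\{\beta\ne0\}$, where the group acts transitively, and $\bar V\to V$ in $L^1(\Lambda)$. By convexity, $\Psi(\bar V)\le\Psi(V)+o(1)$. Multiply $\bar V$ by a smooth cutoff equal to one on $\Theta$. The supremum in \eqref{eq:dual} is thus at least $(1-\epsilon)F^*$ for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:ball}]
The constant $f_q$ is the density at zero of one coordinate of a uniform unit vector. For fixed $(\alpha,r)$, the average of $\tr K(\xi,\gamma)$ over $\theta$ is therefore
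\[
\frac{2f_q}{r}\int\sum_{j<k}|d_{jk}|\,E\{\phi(\alpha+r\theta^\top x_j)\mid\theta\perp d_{jk}\}\,\xi(\zeta)\,d\zeta .
\]
Conditionally, $z=r\theta^\top x_j$ is symmetric and $|z|\le r_0$. The inner expectation is $\phi(\alpha)E\{\cosh(\alpha z)e^{-z^2/2}\}$. It lies between $\phi(\alpha)e^{-r_0^2/2}$ and $\phi(\alpha)$, and equals $\phi(\alpha)$ if $x_k=-x_j$.

Now $\tr K^+\ge(q-1)^2/\tr K$, so Jensen's inequality gives $F(\xi)\ge\kappa_*/S_m$. If $\xi$ is orthogonally invariant, then $K$ is a multiple of $P$ whose trace does not depend on $\theta$, and both of these inequalities are equalities. The integrand above is continuous in $\zeta$. The upper bounds follow by concentrating an invariant $\xi$ near the orbit of each of the two configurations.
\end{proof}

\noindent\emph{Remark.} Suppose that $\lambda$ is only bounded and lower semicontinuous, with support as in Assumption~2. The upper bounds and Appendix~4 are unchanged. The lower bounds apply to any $\lambda'\le\lambda$ with Lipschitz square root, since normalization was not used, and such $\lambda'$ can be chosen to increase to $\lambda$. Mixing with $\xi_0$ gives $F^*(\lambda)\le(1-\epsilon)^{-1}F^*(\lambda')+C\epsilon^{-1}\|\lambda-\lambda'\|_1$. All four theorems therefore hold for such priors, with $\kappa_m=\inf_\Xi F$.

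\section*{Appendix 4: Bounds on the information matrix}

Let $\sigma<\infty$, and consider a unit change in $\gamma$ that moves $\eta_j$ at rate $a_j$. Write $h_j=h\{\sigma(\eta_j-t)\}$ and $h_j'=h_j(1-h_j)$. The score is $E\{\sigma\sum_ja_j(y_j-h_j)\mid y\}$. For any Lipschitz $g(t)$, integration by parts in $t$ shows that it also equals $E\{g'-tg+\sigma\sum_j(a_j-g)(y_j-h_j)\mid y\}$. The information $\mathcal I$ in the block thus satisfies
\begin{equation}\label{eq:info}
\mathcal I\le E(g'-tg)^2+\sigma^2\sum_jE\{(a_j-g)^2h_j'\}.
\end{equation}
For changes in $\alpha$ and $r$, the choices $g=1$ and $g=(t-\alpha)/r$ give $\mathcal I\le C(1+m/\sigma)$. For a general change in $\beta$, take the interpolant from Lemma~\ref{le:hell} with $\tau=1/\sigma$. By \eqref{eq:cone},
\begin{equation}\label{eq:second}
\sigma^2\sum_jE\{(a_j-g)^2h_j'\}\le C\sigma\sum_j\min\{1,(\sigma\rho_j)^{-2}\}.
\end{equation}

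\begin{proof}[Proof of Theorem~\ref{th:D}]
Constants may depend on $m$. Expression \eqref{eq:pair} is the contribution to $\int g'^2\phi$ of any interval between adjacent nodes. With \eqref{eq:info} and \eqref{eq:second}, it gives $\mathcal I\le C\{1+\sum_{j<k}\min(\sigma,1/\rho_{jk})\}$. Let $U$ be the average of this last sum over the design. Hadamard's inequality, in the basis formed by the directions of $\alpha$, $r$ and $\beta^\perp$, gives
\[
\log|M|\le(q-1)\log(1+U)+C .
\]
By \eqref{eq:rho}, $\int U\,d\Lambda\le C\log\sigma$. If there are at most $b$ support blocks and $z\ge1$, then all the $\rho_{jk}$ exceed $1/(bz)$ outside a set of prior probability $C/z$. The integral of $U$ off that set is at most $C\log(bz)$. Markov's inequality gives $\Lambda(U>z\log b)\le C(1+\log z)/z$. Together these bounds give $\int\log(1+U)\,d\Lambda\le\log\log\min(\sigma,b)+C$, which is the upper bound.

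For the lower bound, spread half the weight equally over the first $q+1$ block types of Lemma~\ref{le:pilot}. This ensures that $M\ge cI$. Spread the rest equally over $\lfloor\min(b,\sigma)/2\rfloor$ independent blocks from $\xi_0$. For given $\gamma$, form $s$ with $\tilde\gamma=\gamma$ and $T=\min(\sigma/m,b)$.

Let $a\in\mathbb{R}^{q+1}$, and let $v$ be the projection of its last $q$ coordinates onto $\beta^\perp$. By Lemma~\ref{le:pair}(i) and (ii), the derivative along $a$ of the mean of $s$, averaged over the random blocks, is within $|a|X$ of $LKv$. Here $X$ does not depend on $a$, and $E(X^2)\le C$. By part (iii), the average of $E(|s|^2\mid\zeta)$ is $LY$ with $E(Y)\le C$. The Cauchy--Schwarz inequality gives
\[
cL|v|\le(2LY\,a^\top Ma)^{1/2}+|a|X .
\]
Since $M\ge cI$, it follows that $|a|^2+L|v|^2\le C(1+Y+X^2)\,a^\top Ma$ for all $a$. Taking determinants and applying Jensen's inequality, $E\log|M|\ge(q-1)\log L-C$. Integrate over $\Lambda$ and choose a realization of the design that does at least as well as the average.
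\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:intra}]
The intra-block information is $\sigma^2E\var(\sum_ja_jy_j\mid y_+)$, which is zero for a change in $\alpha$. By sufficiency, for any $g$,
\[
E\var\Big(\sum_ja_jy_j\Bigm|y_+\Big)=E\var\Big[\sum_j\{a_j-g(t)\}y_j\Bigm|y_+,t\Big]\le\sum_jE\{(a_j-g)^2h_j'\}.
\]
The choice $g=0$ bounds the information by $Cm\sigma$. The interpolant bounds its prior mean by $Cm^2$, by \eqref{eq:second} and \eqref{eq:rho}. This proves (i).

For (ii), form $s$ with $\tilde\gamma=\gamma$ and $T=\sigma/m$, and let $v\perp\beta$ be a unit vector. By Lemma~\ref{le:pair}, the mean of $v^\top s$ under $\xi_0$ has derivative at least $cm^2L-Cm^2$ along $v$, and $E(v^\top s)^2\le Cm^2L$. The Cram\'er--Rao inequality completes the proof.
\end{proof}

\end{document}
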